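# When Does an Extra Worker Hurt? A Topological Trichotomy for Adversary-Resilient Network Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Online $\ell_1$ estimation lets a server learn mean network delays from workers that probe different routes, report sporadically, and may lie. Existing analyses bound the slowdown caused by additional workers, assuming that the same number of adversaries is still tolerated. We ask when this assumption is justified. For any menu of possible measurements, we show that the largest loss of tolerance caused by one additional worker is exactly $\lceil\kappa/2\rceil-1$, where $\kappa$ is the circuit imbalance of the menu. Our main result sorts all acyclic networks, with any placement of monitors, into three classes recognizable in polynomial time. In the first, the algorithm always tolerates as many adversaries as any decoder. In the second, it can be suboptimal, but extra workers never hurt. In the third, a single extra worker can destroy all robustness. If no node both sends and receives probes, route-dependent stepsizes cannot move a network to a better class.

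## 1 Introduction

Network tomography infers internal delays from end-to-end probes [Vardi, 1996]. When some of the workers that send these probes are adversarial, the usual protection is redundancy. Ganesh et al. [2023], building on [Fawzi et al., 2014], gave a simple asynchronous algorithm that exploits it. The algorithm withstands $m$ adversaries if the observation matrix satisfies a nullspace condition. Thoppe et al. derived its convergence rate and studied how the rate depends on the number of workers for fixed $m$; see also [Roy et al., 2026]. In their experiment, the workforce grows by copying rows of a robust matrix, on the grounds that copying preserves the condition.

This raises a prior question: *in which networks is it always safe to add a worker?* An optimal decoder can ignore the newcomer, but the $\ell_1$ algorithm does not. Consider a chain of $k$ stages, each with a primary and a backup link. A route is a vector $v\in\{0,1\}^k$, and its mean delay is an affine function of $v$. Put $2m+1$ workers on each of the routes $0,e_1,\dots,e_k$. This design tolerates $m$ adversaries. Now add one worker whose route has at least $2m+3$ backup links, as almost every route does when $k\gg m$. The perturbation $v_1+\dots+v_k-1$ has total magnitude $2m+1$ on the old workers and at least $2m+2$ on the new one. The newcomer alone can therefore defeat the algorithm.

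The sensitivity of $\ell_1$ regression to high-leverage rows is classical [Ellis and Morgenthaler, 1992]. On the positive side, Zhao et al. [2018] reduced the nullspace condition to extreme vectors and showed that, for graph incidence matrices, it depends only on the girth. Halder et al. [2025] determine what an unrestricted decoder can recover from a given matrix. Compressed sensing over graphs [Xu et al., 2011] concerns sparse link vectors, and there an extra exact measurement cannot hurt. Our question is modeled on the characterization of networks immune to Braess's paradox [Milchtaich, 2006; Chen et al., 2026]. We know of no such characterization for robust estimation.

We first express the damage exactly through the circuit imbalance $\kappa$, a condition number from linear programming (see [Ekbatani et al., 2022]). The algorithm is always optimal precisely when $\kappa=1$, the classical totally unimodular case. Extra workers are harmless under the weaker condition $\kappa\le2$. Our main contribution is to characterize both conditions by the topology of an acyclic network. We then show that reweighting routes does not help, bound the size of the damage, and classify undirected networks in which every node is a monitor.

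## 2 Setup, algorithm, and main result

**Setup**: A *menu* $\mathcal R$ is a finite nonempty set of nonzero vectors in $\mathbb R^d$. A *design* $A$ is a matrix whose rows $a_1,\dots,a_N$ come from $\mathcal R$, with repetitions allowed, and have the same span as $\mathcal R$. We write $A+r$ for $A$ with the row $r$ appended. Worker $i$ samples $Y(i)=a_i^\top X$, where $X$ has finite variance. The server seeks $(r^\top\mathbb EX)_{r\in\mathcal R}$, which determines $\mathbb EX$ if $\mathcal R$ spans $\mathbb R^d$.

**Algorithm**: At step $n$, the server picks a uniformly random worker $i$ and sets
$$x_{n+1}=\Pi_{\mathcal X}\big(x_n+(n+1)^{-1/2}a_i\,\mathrm{sign}(y_n(i)-a_i^\top x_n)\big).$$
Here $\mathcal X$ is a compact convex set containing $\mathbb EX$, and $y_n(i)$ is $N/n$ times the sum of worker $i$'s reports so far.

Let $W$ be the space of functions $z(r)=r^\top x$ on $\mathcal R$. Define the *margin*
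$$M_A(S,z):=\sum_{i\notin S}|z(a_i)|-\sum_{i\in S}|z(a_i)|.$$
The *tolerance* $\tau(A)$ is the largest $m$ such that $M_A(S,z)>0$ for all $|S|\le m$ and all nonzero $z\in W$. This is condition $\mathcal A_2$ of Thoppe et al., imposed on the span of $\mathcal R$. Under it, they obtain $\mathbb Ef(\tilde x_n)=O(n^{-1/2})$ for the tail-averaged iterate $\tilde x_n$, where $f(x)=N^{-1}\|Ax-\mathbb EY\|_1$.

Let $\delta(A)$ be the least number of nonzero entries in a nonzero vector $Ax$. The best decoder corrects $\tau^*(A)=\lceil\delta(A)/2\rceil-1$ corrupted measurements [Fawzi et al., 2014].

**Remark 2.1.** *A negative margin gives an actual attack. Suppose $z(r)=r^\top u$, $\mathbb EX+u\in\mathcal X$, and each $i\in S$ adds $a_i^\top u$ to its samples. Let $b$ be the vector of mean reports and $h(x)=N^{-1}\|Ax-b\|_1$. The algorithm takes stochastic subgradient steps for functions within $N^{-1}\|y_n-b\|_1$ of $h$. The standard telescoping bound therefore gives $\limsup\mathbb Eh(\tilde x_n)\le h(\mathbb EX+u)$. Since $f(x)\ge h(\mathbb EX)-h(x)$, we get $\liminf\mathbb Ef(\tilde x_n)\ge-M_A(S,z)/N>0$.*

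A nonzero $z\in W$ is *elementary* if every element of $W$ that vanishes wherever $z$ does is a multiple of $z$. The *circuit imbalance* is
$$\kappa:=\max\{|z(p)/z(q)|:\ z\text{ elementary},\ p,q\in\mathcal R,\ z(q)\ne0\}.$$

**Theorem 2.2.** *The following hold for every menu.*

*(a) The maximum of $\tau(A)-\tau(A+r)$ over designs $A$ and $r\in\mathcal R$ is $\lceil\kappa/2\rceil-1$. It is attained by copying a row of $A$.*

*(b) For every integer $\delta\ge1$, the least tolerance of a design with $\delta(A)=\delta$ is $\lceil\delta/(1+\kappa)\rceil-1$.*

*(c) If $1\le m\le(\kappa-1)/2$, there are $A$ and $r$ with $\tau(A)=m$ and $\tau(A+r)=0$.*

**Networks**: Take a directed acyclic multigraph with arbitrary, possibly overlapping, sets of senders and receivers. A *route* is a directed path, with at least one link, from a sender to a receiver. We assume that every node and link lies on a route. The menu consists of the link-incidence vectors of all routes.

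Add a node $s$ with a link to every sender, and a node $t$ with a link from every receiver. While some node other than $s,t$ has only one incoming or only one outgoing link, contract that link. Call any outcome the *reduced network*. In it, we use the following terms.

- A link is *outer* if it touches $s$ or $t$.
- The *backbone* is the undirected multigraph obtained by deleting $s$ and $t$. Two parallel links count as a cycle.
- The *core* is what remains of the backbone after repeatedly deleting nodes of degree at most one.
- The incoming links of a backbone node form one of its *sides*, and the outgoing links form the other. Each side has at least two links.
- A backbone node is *narrow* if one of its sides consists of exactly two links, both outer. Otherwise it is *wide*.

**Theorem 2.3 (Main result).** *Every acyclic network falls into exactly one of the following cases.*

1. *The backbone is a forest. Then $\kappa=1$, and $\tau(A)=\tau^*(A)$ for every design.*
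2. *The backbone has a cycle, every cycle contains a narrow node, and every wide node on a cycle has degree two in the core. Then $\kappa=2$. Adding workers never lowers the tolerance, and its least value given $\delta(A)=\delta$ is $\lceil\delta/3\rceil-1$.*
3. *Some cycle has only wide nodes, or some wide node on a cycle has degree at least three in the core. Then $\kappa\ge3$, and one extra worker reduces the tolerance of some design from a positive number to zero.*

A standard remedy for leverage is to downweight some rows. Using the stepsize multiplier $\omega(r)>0$ on route $r$ amounts to using the menu $\{\omega(r)r\}$. Denote its imbalance by $\kappa_\omega$.

**Theorem 2.4.** *Suppose no node is both a sender and a receiver. For every $\omega$, we have $\kappa_\omega\ge2$ in Case 2 and $\kappa_\omega\ge\sqrt8$ in Case 3. Hence no fixed weighting makes the algorithm always optimal in Case 2, or makes extra workers always harmless in Case 3.*

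**Remark 2.5.** *The conditions in Theorem 2.3 can be checked in time polynomial in the network size, although there may be exponentially many routes.*

## 3 Proof of our main result

We prove Theorem 2.2 in full and then develop the tools behind Theorem 2.3. The combinatorial details, and the proof of Theorem 2.4, are in Appendix A.

We use conformal decomposition [Rockafellar, 1969]: every nonzero $z\in W$ is a sum of elementary vectors, each of which is, at every coordinate, zero or of the same sign as $z$. Margins add under this decomposition, so only elementary vectors need to be tested. It also follows that shrinking a menu cannot increase $\kappa$. Indeed, an elementary vector of the smaller menu extends to $W$, and is proportional to the restriction of one of the summands of its extension.

*Proof of Theorem 2.2.* Scale each elementary vector so that its nonzero magnitudes lie in $[1,\kappa]$. If it is nonzero on at least $\delta$ rows of $A$, then
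$$M_A(S,z)\ge\delta-(1+\kappa)|S|.\tag{1}$$
This gives the lower bound in (b).

For the upper bound in (a), let $m=\tau(A)$ and $k=\lceil\kappa/2\rceil$. Take an elementary $z$ and a set $S$ of at most $m-k+1$ workers of $A+r$. If $S$ omits the newcomer, its margin is positive. Otherwise, let $S'$ be the rest of $S$. At least $2m+1$ old workers have $z(a_i)\ne0$, so we can choose a set $K$ of $k$ such workers outside $S'$. Since $|S'\cup K|\le m$,
$$M_{A+r}(S,z)\ge M_A(S'\cup K,z)+2k-\kappa>0.$$

For the constructions, fix an elementary $z$ with $|z(p)|=\kappa$ and $|z(q)|=1$. Its zeros span a hyperplane of $\operatorname{span}\mathcal R$. Let $H\subset\mathcal R$ be a basis of that hyperplane. Let $A(a,b,L)$ consist of $a$ copies of $p$, $b$ copies of $q$, and $L$ copies of each element of $H$.

For (b), take $a=\lceil\delta/(1+\kappa)\rceil$, $b=\delta-a$, and $L=\delta$. Then $\delta(A)=\delta$, and the copies of $p$ have margin $b-a\kappa\le0$.

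For (c), the design $A(0,2m+1,2m+1)$ repeats a basis $2m+1$ times and has tolerance $m$. An added copy of $p$ has margin $2m+1-\kappa\le0$.

For (a), take $b>a\kappa$ and $L>(1+\kappa)(a+b)$. Every elementary vector not proportional to $z$ is nonzero somewhere on $H$. By (1), it has positive margin whenever $|S|\le a+b$. Hence $z$ determines the tolerance. Its least margin for $|S|=m\in[a,a+b]$ is $b-2(m-a)-a\kappa$, so
$$\tau(A(a,b,L))=\Big\lceil\frac{b-a(\kappa-2)}2\Big\rceil-1.$$
Let $a$ run from $1$ to $n+1$, with $b$ and $L$ fixed and large enough. Some step lowers the tolerance by an integer exceeding $(\kappa-2)/2-1/n$. For large $n$, this integer is at least $\lceil\kappa/2\rceil-1$. □

We turn to networks. Let $W^+$ be the space of functions on the $s$–$t$ paths of the reduced network obtained by summing real link weights. A *shift* at a node other than $s,t$ adds a constant to its incoming weights and subtracts it from its outgoing weights. Shifts preserve all path sums.

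**Lemma 3.1.** *The $s$–$t$ paths of the reduced network correspond to the routes, together with one* empty path *for each node that both sends and receives. Under this correspondence, $W$ is the subspace of $W^+$ that vanishes on the empty paths. Empty paths have only outer links, and each backbone node lies on at most one of them.*

*Proof.* Before any contraction, the empty paths are the paths $s\to v\to t$. If their weights vanish, shifts make the weights of all added links zero. This identifies $W$.

Now let $e=(u,v)$ be the only link entering $v$; the other case is symmetric. Contracting $e$ preserves acyclicity and gives a bijection of paths. It preserves the space of path sums, since a shift at $v$ makes the weight of $e$ zero. Empty paths keep at most two links. Finally, if $u\ne s$, no empty path visits $v$, so the contraction cannot bring two of them together at a backbone node. □

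The upper bounds on $\kappa$ come from the following rounding lemma.

**Lemma 3.2.** *In Case 1, every elementary vector is a multiple of a $\{0,\pm1\}$-valued vector. In Case 2, it is a multiple of a $\{0,\pm1,\pm2\}$-valued vector.*

For the lower bounds, we must certify that a vector is elementary, although its zero routes may overlap in complicated ways. We replace this rank computation by a local one.

Give each node $v$ a finite nonempty set $\Lambda_v\subset\mathbb R$ of *levels*, with $\Lambda_s=\Lambda_t=\{0\}$. Give each link $e=(u,v)$ a weight $x_e$ and a nonempty set $\Lambda_e\subseteq\Lambda_u$ with $\Lambda_e+x_e\subseteq\Lambda_v$. We say that $e$ *uses* $\Lambda_e$ at $u$ and $\Lambda_e+x_e$ at $v$. These data form a *level system* if the following hold.

- $\mathcal L_1$. **Covering**: Each level of each backbone node is used on both of its sides.
- $\mathcal L_2$. **Empty paths**: Every empty path has weight zero.
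- $\mathcal L_3$. **Rigidity**: Suppose functions $\varphi_v:\Lambda_v\to\mathbb R$ make $\varphi_v(\lambda+x_e)-\varphi_u(\lambda)$ constant on $\Lambda_e$, for each link $e=(u,v)$. Then $\varphi_v(\lambda)=c\lambda+b_v$, with a common slope $c$.

**Lemma 3.3.** *The path-weight function $z$ of a level system lies in $W$ and is elementary if nonzero. Let $P$ be a directed path of backbone links from $u$ to $v$, and let $\lambda\in\Lambda_u$ and $\lambda'\in\Lambda_v$. Then some route containing $P$ has weight $\lambda+x(P)-\lambda'$.*

*Proof.* By $\mathcal L_1$ and acyclicity, every $\lambda\in\Lambda_v$ is the weight of an $s$–$v$ path, and $-\lambda$ is the weight of a $v$–$t$ path. This proves the last claim. By $\mathcal L_2$, we have $z\in W$.

Suppose weights $x'$ sum to zero on every path on which $z$ vanishes. All $s$–$v$ paths of $x$-weight $\lambda\in\Lambda_v$ then have the same $x'$-weight $\varphi_v(\lambda)$, as we see by appending a fixed path of $x$-weight $-\lambda$. Thus $\varphi_s(0)=\varphi_t(0)=0$ and
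$$x'_e=\varphi_v(\lambda+x_e)-\varphi_u(\lambda)\qquad(\lambda\in\Lambda_e).$$
By $\mathcal L_3$, we get $x'_e=cx_e+b_v-b_u$ with $b_s=b_t=0$. Summing along a path gives $cz$. □

**Lemma 3.4.** *If the backbone has a cycle, some level system has route weights $1$ and $2$. In Case 3, some level system has route weights $1$ and $3$, or $1$ and $4$.*

Lemmas 3.2–3.4 give the claims about $\kappa$ in Theorem 2.3. Its other assertions follow from Theorem 2.2.

## 4 Illustrations

**The matrix of Thoppe et al.** Its rows are $(2,v)$ for the seven nonzero $v\in\{0,1\}^3$. Up to a change of coordinates, these are seven of the eight routes of the three-stage chain. That chain has two narrow backbone nodes joined by parallel links, so $\kappa\le2$. The elementary vector $v_1+v_2+v_3-1$ shows that $\kappa=2$. Their row-copying procedure is therefore safe for every $m$, and their matrix lies exactly on the boundary. The four-stage chain is in Case 3, where copying a row can lower the tolerance.

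**Switching fabrics and grids.** Suppose the senders are sources, the receivers are sinks, and every other node has at least three incoming and three outgoing links. All backbone nodes are then wide, so one backbone cycle takes the network from Case 1 to Case 3.

For monotone corner-to-corner routes through a grid of $a\times b$ cells, with $2\le a\le b$, the backbone is the grid of interior nodes. We get Case 1 if $a=2$, Case 2 if $a=b=3$, and Case 3 otherwise.

The next two results are proved in Appendix B.

**Proposition 4.1.** *If the reduced network has $\ell$ links and its backbone has cycle rank $g$, then $\kappa\le\ell^g$. The $k$-stage chain has $\ell=2k$, $g=k-2$, and $\kappa\ge k^{(1/2-o(1))k}$.*

By Theorem 2.2(c), one worker can thus erase a tolerance that is superexponential in the number of links.

**Proposition 4.2.** *Let the menu consist of all simple paths of a connected simple undirected graph with at least one edge. Then $\kappa=1$ if the graph is a path. If it is a triangle, or a tree with exactly one node of degree at least three, then $\kappa=2$. Otherwise, $\kappa\ge3$.*

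## 5 Conclusions and future directions

We have determined the acyclic networks in which the $\ell_1$ algorithm is optimal for every design, and those in which workers can always be added safely. In all other acyclic networks, the robustness condition must be checked again when the workforce grows.

Two limitations remain. First, we do not classify undirected or cyclic networks with arbitrary monitors, although any acyclic subnetwork in Case 3 forces $\kappa\ge3$. Second, Theorem 2.4 concerns weights fixed for each route. Weights that depend on the whole design can avoid the loss, for instance by ignoring newcomers. It would be useful to find an efficient rule that is safe and still benefits from them.

## References

N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 1997.

X. Chen, C. Wang, and D. Yu. A combinatorial characterization of immunity to the strong Braess paradox. arXiv:2611.20640, 2026.

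F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. *Surveys in Combinatorics*, 2022.

S. P. Ellis and S. Morgenthaler. Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.*, 1992.

H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automat. Control*, 2014.

S. Ganesh, A. Reiffers-Masson, and G. Thoppe. Online learning with adversaries: A differential-inclusion analysis. *IEEE CDC*, 2023.

V. Halder, A. Reiffers-Masson, A. Aïssa-El-Bey, and G. Thoppe. Robustness to sparse adversarial corruption in arbitrary linear measurements: Beyond exact recovery. arXiv:2510.24215, 2025.

I. Milchtaich. Network topology and the efficiency of equilibrium. *Games Econom. Behav.*, 2006.

R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

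N. Roy et al. Tight convergence rates for online distributed linear estimation with adversarial measurements. arXiv:2604.06282, 2026.

G. Thoppe et al. Adversary-resilient distributed estimation using intermittent and heterogeneous data with application to network tomography. Preprint.

Y. Vardi. Network tomography: Estimating source-destination traffic intensities from link data. *J. Amer. Statist. Assoc.*, 1996.

W. Xu, E. Mallada, and A. Tang. Compressive sensing over graphs. *IEEE INFOCOM*, 2011.

M. Zhao, M. D. Kaba, R. Vidal, D. P. Robinson, and E. Mallada. Sparse recovery over graph incidence matrices. *IEEE CDC*, 2018.

## A Detailed proof of the classification

### A.1 Proof of Lemma 3.2

Given a nonzero $z\in W^+$, we construct a nonzero $z'\in W^+$ that takes the stated values and vanishes wherever $z$ does. If $z\in W$ is elementary, then $z'\in W$ by Lemma 3.1, and the two vectors are proportional.

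*Splitting.* Let $U$ be the set of narrow nodes that lie on cycles. If the incoming side of $v\in U$ consists of two outer links, replace $v$ by one *copy* for each outgoing link. Each copy keeps that link and gets its own duplicates of the two outer links. Proceed symmetrically for the other nodes of $U$. Also subdivide any link from $s$ to $t$. Paths correspond bijectively. The new backbone is a forest, because every cycle met $U$ and copies have backbone degree at most one.

Lift weights representing $z$ to the new network. By shifts, make all backbone weights zero. Define the *potential* $\pi(e)=x_e$ for links leaving $s$, and $\pi(e)=-x_e$ for links entering $t$. Each path visits one tree of the forest and has weight
$$\pi(\text{first link})-\pi(\text{last link}).$$
The *gap* of a copy is the difference between the potentials of its two duplicated links, taken in a fixed order. All copies of a node have the same gap.

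Conversely, any potential with this property defines an element of $W^+$, since shifts at the copies make the duplicated weights agree. Applying a function to the potentials of a tree preserves all zeros of $z$. We therefore only have to round the potentials while keeping the gaps consistent.

If all gaps vanish, choose $c$ strictly between the two potentials of a path on which $z\ne0$. Replace $\pi$ by $\mathbb 1\{\pi>c\}$. This gives a $\{0,\pm1\}$-valued $z'$. In particular it settles Case 1, where $U$ is empty.

*Structure.* Form a bipartite multigraph $I$ on the trees and the nodes of $U$, with one edge for each copy. Call a tree *large* if it contains at least three copies. We claim that every edge of $I$ at a large tree is a bridge.

Otherwise, a cycle of $I$ through a large tree $T$ gives a cycle $C$ of the original backbone that crosses $T$ between two copies. The path in $T$ from a third copy first meets this crossing at a node $w$. This node is not a copy, since copies are leaves. As $w$ lies on a cycle and $w\notin U$, it is wide. The other end of the third path is a node of $U$, and so lies on a cycle $C'$. The union of $C$, this path, and $C'$ has minimum degree at least two, so it lies in the core. But $w$ has degree at least three in it, contrary to Case 2.

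*Rounding.* Choose $v_0\in U$ with nonzero gap. Set all potentials to zero outside its component of $I$. Inside that component, proceed as follows.

On a tree with at most two copies, each nonzero gap specifies an interval $[a,b]$ between two potentials. Choose $F:\mathbb R\to\{0,1,2\}$ with $F(b)-F(a)=1$ for each such interval. If one interval ends where the other begins, use the values $0,1,2$. Otherwise, send left endpoints to $0$ and right endpoints to $1$. Applying $F$ replaces every gap by its sign.

On a large tree, exactly one copy leads towards $v_0$ in $I$. Let $c$ be the smaller of its two potentials, and replace $\pi$ by $\mathbb 1\{\pi>c\}$. The gap of that copy becomes its sign. Every other gap becomes its sign or zero. Whenever a nonzero gap becomes zero, reset to zero all potentials in the part of $I$ beyond the corresponding bridge.

All copies of a node in a reset part now have gap zero. All copies of any other node in the component have the sign of the original gap. Hence we obtain $z'\in W^+$ with values in $\{0,\pm1,\pm2\}$. The gap at $v_0$ is nonzero and is a difference of two path weights, so $z'\ne0$. □

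### A.2 Proof of Lemma 3.4

We work in one backbone component $B$ and give all other nodes the single level $0$. Unless stated otherwise, nodes of $B$ have levels $\{0,1\}$. Only wide nodes will receive $\{0,1,2\}$.

A link of $B$ that is not mentioned in a construction is *ordinary*. It uses both levels at a two-level end, and two consecutive levels at a three-level end. An outer link uses one level. Choices at the two ends of a link are independent, and they determine its weight.

**Completion rule.** A side with at most one prescribed link can be covered by choosing the levels of its other links. At a three-level node, we require that the prescribed link uses at least two levels, or is outer and uses $\{0\}$.

To see this, recall that every side has at least two links, which suffices whenever at most one level is missing. It also suffices at any two-level node. In the remaining cases the node is wide, so the side has three links, or has a backbone link and another link. Either arrangement covers three levels.

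In each construction below, every side is already covered or satisfies this rule. Moreover, every node of $B$ has a side covered by backbone links alone. If an empty path visits the node, give its link on that side the same level as its other link. This ensures $\mathcal L_1$ and $\mathcal L_2$.

For $\mathcal L_3$, note that functions on two levels are affine, and that a link using at least two levels transmits the slope. It therefore suffices that these links connect $B$, and that $\varphi_v$ is affine at each three-level node.

**Construction I.** Let $F$ be a nonempty set of links, no two with a common head or a common tail, such that $B-F$ is connected. Each link of $F$ uses $\{0\}$ at its tail and $\{1\}$ at its head, and so has weight $1$. Every node has an ordinary link, and each side has at most one link of $F$. Hence this is a level system.

If $F$ is one link of a cycle, Lemma 3.3 gives route weights $1$ and $2$. If $F$ consists of two links on a directed path, it gives $1$ and $3$.

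**Construction II.** Let $C$ be a cycle of wide nodes, and give these nodes levels $\{0,1,2\}$. One link $f$ of $C$ uses $\{0,1\}$ at its tail and $\{1,2\}$ at its head. The other links of $C$ use all three levels. Every node of $C$ meets one of these, and a side without one has at most $f$ prescribed.

The increments $\varphi_v(1)-\varphi_v(0)$ and $\varphi_v(2)-\varphi_v(1)$ are each constant along $C-f$, and $f$ makes them equal. This proves rigidity. Routes through $f$ attain the weights $1$ and $3$.

It remains to treat a wide node $w$ that lies on a cycle and has core degree at least three. Group its non-bridge links by the component of $B-w$ that they meet. Every group has at least two links, and any two links of a group lie on a common cycle.

Suppose first that $w$ has at least three non-bridge links. If they occur on both sides, we can choose an incoming and an outgoing one that do not form a whole group. Indeed, if a first choice does, replace one of its members by a third non-bridge link. Removing the chosen pair leaves $B$ connected, so Construction I gives weights $1$ and $3$. Otherwise, reversing the network if necessary, all non-bridge links at $w$ are outgoing.

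**Construction III.** Choose one of these links, $f$, and two others, $e_1$ and $e_2$, that share a group. Give $w$ levels $\{0,1,2\}$. At $w$, let $e_1$ use $\{0,1\}$ and let $e_2$ use $\{1,2\}$; this covers the outgoing side. At their heads, both use $\{0,1\}$. Let $f$ use $\{0\}$ at $w$ and $\{1\}$ at its head.

The cycle through $e_1,e_2$ equates the two increments of $\varphi_w$, and $B-f$ is connected. Routes through $f$ attain the weights $1$ and $3$.

Suppose finally that $w$ has exactly two non-bridge links, $e_1$ and $e_2$. A third core link $h$ at $w$ is then a bridge. The component $B'$ of $B-h$ that avoids $w$ contains a cycle, since otherwise it would have been deleted in forming the core.

**Construction IV.** Choose a link $f$ on a cycle of $B'$. Give $w$ levels $\{0,1,2\}$ and give the nodes of $B'$ levels $\{0,2\}$. At $w$, let $e_1,e_2,h$ use $\{0,1\},\{1,2\},\{0,2\}$, respectively. At their other ends, they use both levels. Let $f$ use $\{0\}$ at its tail and $\{2\}$ at its head.

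Two of $e_1,e_2,h$ lie on the same side of $w$ and cover it. The other side contains at most one of them. Rigidity follows as in Construction III. Some route through $e_1$ has weight $1$, and some route through $f$ has weight $4$. □

### A.3 Proof of Theorem 2.4

The elementary vectors of the weighted menu are the products $\omega z$ with $z$ elementary. There are no empty paths, so we may prescribe further levels whenever the completion rule allows it.

Consider Construction I with one link, or Construction II or III, and call the distinguished link $f$. Let $q$ minimize $\omega$ among routes through $f$. Prescribe $\{0\}$ on the outer links of $q$, and $\{0,1\}$ at both ends of its ordinary links. Each side contains at most one link of $q$, and $f\in q$, so the completion rule still applies. Now $z(q)=1$, while another route through $f$ has weight $2$, $3$, or $3$, respectively. This gives $\kappa_\omega\ge2$ in the first case and $\kappa_\omega\ge3$ in the other two.

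For Construction I with two links on a directed path, let $q$ minimize $\omega$ among routes containing both. Give its first link level $0$ and its last link level $1$. Again $z(q)=1$, so $\kappa_\omega\ge3$.

Only the situation of Construction IV remains. Since $B-\{e_1,f\}$ is connected, the previous paragraph lets us assume that no route contains both $e_1$ and $f$. By reversal, assume that $e_1$ enters $w$. Let $q_1$ and $q_2$ minimize $\omega$ among routes through $e_1$ and through $f$, respectively.

In Construction IV, the part of $q_1$ after $w$ avoids $f$. Each of its backbone links uses all levels at its head, so this part has weight $-\lambda'$ for some $\lambda'\in\{0,1,2\}$. The part before $w$ has weight equal to the level of its first link, which we may choose to be $0$ or $1$. One choice gives $|z(q_1)|=1$. Hence
$$\kappa_\omega\ge4\,\omega(q_2)/\omega(q_1).$$

Next use Construction I with $F=\{e_1,f\}$. Give both outer links of $q_2$ level $1$ if its last link leaves the tail of $e_1$, and level $0$ otherwise. In the former case, acyclicity prevents its first link from entering the head of $e_1$. Thus any side containing both $e_1$ and an outer link of $q_2$ is covered, and the other sides can be completed. Now $z(q_2)=1$, and some route through $e_1$ has weight $2$. Hence
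$$\kappa_\omega\ge2\,\omega(q_1)/\omega(q_2).$$
Multiplying the two bounds gives $\kappa_\omega^2\ge8$. □

## B Proofs for Section 4

*Proof of Proposition 4.1.* In the path–link matrix of the reduced network, delete the columns of a spanning forest of the backbone. By shifts, the range is still $W^+$. Keep a column basis, of size $n\le\ell$. An elementary vector of $W$ is elementary in $W^+$, so it vanishes on $n-1$ independent rows. By Cramer's rule, its entries are proportional to $n\times n$ minors.

Each path has one link leaving $s$ and one entering $t$. The outer columns therefore form a submatrix of the incidence matrix of a bipartite graph, which is totally unimodular. Expanding along the at most $g$ other columns bounds every minor by $n^g$. Nonzero minors have magnitude at least one, so $\kappa\le\ell^g$.

Alon and Vu [1997] proved that there are invertible $k\times k$ zero-one matrices $Q$ with an entry $|(Q^{-1})_{ij}|\ge k^{(1/2-o(1))k}$. On the chain, take $z(v)=v^\top Q^{-1}e_j$. It vanishes at $0$ and at $k-1$ rows of $Q$, so it is elementary. It equals $1$ on row $j$ of $Q$ and $(Q^{-1})_{ij}$ at $e_i$. □

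*Proof of Proposition 4.2.* Consider three weighted graphs:

- a four-cycle with weights $1,1,1,-2$;
- an edge of weight $1$, with two pendant edges of weights $1$ and $-1$ at each end;
- a triangle with a pendant edge, where one triangle edge adjacent to the pendant edge has weight $-1$ and the other three edges have weight $1$.

In each, the zero-weight paths determine the weights up to scale, and there are paths of weights $1$ and $3$. Since shrinking a menu cannot increase $\kappa$, any graph containing a subdivision of one of them has $\kappa\ge3$. The remaining connected graphs are the triangle and the trees with at most one node of degree at least three.

Root such a tree at that node, or at an end if it is a path. Let $\pi(v)$ be the weight of the path from the root to $v$. Every path weight has the form $\pi(u)\pm\pi(v)$. Replacing $\pi$ by $\mathrm{sign}\,\pi$ preserves zeros and gives a nonzero vector, so $\kappa\le2$. For a path graph only differences occur, and thresholding $\pi$ gives $\kappa=1$. The three-leaf star with weights $1,1,-1$ shows that $\kappa\ge2$ for the other trees. Finally, the triangle has the same menu as this star. □
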